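# Marginals of the multivariate log-concave maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A marginal of a log-concave density may be estimated by projecting the data and then computing the log-concave maximum likelihood estimator, or by computing the estimator in the full space and then integrating. One might expect the second method to inherit the slow convergence of the joint estimator. We show that it can be polynomially faster than the first.

We assume that the Hessian of the log-density lies between two negative multiples of the identity. Our criterion is the mean integrated squared error, averaged over subspaces of a given dimension; for Gaussian data no averaging is needed. For marginals of dimension at most three, fitting first is faster if one, two or three coordinates are integrated out, equally fast up to logarithmic factors if four are, and slower if five or more are.

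For univariate marginals of $d$-dimensional data, and up to logarithmic factors, the error is at most $n^{-(d+3)/(d+4)}$ when $d\le4$, which is minimax optimal. It is of exact order $n^{-4/d}$ when $d\ge5$. Projecting first gives $n^{-4/5}$.

## 1 Introduction

### 1.1 Motivation

Let $X_1,\dots,X_n$ be independent observations from a log-concave density $f_0$ on $\mathbb R^d$, and let $\hat f_n$ be the log-concave maximum likelihood estimator. Cule (2009) showed that $\hat f_n$ exists, is unique and can be computed; see also Cule, Samworth and Stewart (2010). To display a trivariate fit, she integrates out two coordinates and plots the resulting marginals (Cule, 2009, Sections 3.6.3 and 3.8).

Marginals of log-concave densities are log-concave. The same curves could therefore have been estimated by discarding two coordinates of the data and using the univariate estimator. Which procedure is better?

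Suppose that the data are standard Gaussian and that we want the density of the first coordinate. The other coordinates are then independent noise, so discarding them seems obviously right. Our results show that it is not. Up to logarithmic factors, the first marginal of $\hat f_n$ has mean integrated squared error at most $n^{-\alpha}$, with $\alpha$ as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $\alpha$ | 4/5 | 5/6 | 6/7 | 7/8 | 4/5 | 2/3 | $4/d$ |

We prove matching lower bounds for $d\ne4$. For $d=4$ our matching lower bound is a minimax bound over a class of densities.

Two effects compete. The estimator smooths the data over a distance $h$ that grows with $d$, and integration averages out the resulting errors, leaving a variance of order $1/(nh)$. The estimator also shrinks the sample covariance, by an amount of order $n^{-2/d}$ when $d\ge5$. Integration does not remove this bias.

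### 1.2 Existing results

When $d=1$, the pointwise rate at a smooth density with strictly negative log-curvature is $n^{-2/5}$ (Balabdaoui, Rufibach and Wellner, 2009). For $d\ge2$, the worst-case squared Hellinger risk is $n^{-2/(d+1)}$ up to a logarithmic factor (Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019). Feng, Guntuboyina, Kim and Samworth (2021) improve this to nearly $n^{-4/7}$ for a class containing the trivariate Gaussians. These bounds pass to marginals, but all are slower than $n^{-4/5}$. We know of no earlier rates for the marginals beyond these inherited ones.

In convex regression with $d\ge5$, the related least squares estimator has been analysed by Kur, Gao, Guntuboyina and Sen (2024) and, at strongly convex functions, by Cheng and Zhang (2026). The length scale $n^{-1/(2d)}$ used below also appears in those papers.

Several of our tools have precedents. Marginal integration reduces variance for kernel estimators (Linton and Nielsen, 1995), and estimators may converge faster in weak norms (Bickel and Ritov, 2003; Nickl, 2007). The Fourier identity of Section 5.1 is the classical smoothing property of the Radon transform (Natterer, 1986). Local perturbations have been used to obtain uniform rates by Dümbgen and Rufibach (2009) for $d=1$, and by Peng (2026) for multivariate Lipschitz regression. Our cut-off argument is modelled on Caccioppoli's inequality for elliptic equations. The covariance deficit underlies the test of Chen and Samworth (2013), and our lower bound for it uses the idea of dual quantization (Pagès and Wilbertz, 2012).

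### 1.3 Outline

Section 2 states the results. Section 3 gives technical preliminaries, including a global rate. In Section 4 we show that smoothing $\hat f_n$ gives nearly the same result as smoothing the data. The main theorem is proved in Section 5.

## 2 Marginal density estimation

### 2.1 Basic definitions

Fix $\kappa>1$. Let $\mathscr F_d(\kappa)$ be the class of densities $f=e^\varphi$ on $\mathbb R^d$, with $\varphi$ finite, such that $\varphi+|x|^2/(2\kappa)$ is concave and $\varphi+\kappa|x|^2/2$ is convex. Equivalently, $\nabla\varphi$ is Lipschitz and $\kappa^{-1}I\preceq-\nabla^2\varphi\preceq\kappa I$ almost everywhere. This is an assumption on $f_0$ only: the likelihood is always maximized over all log-concave densities.

For a $k$-dimensional subspace $V$, let $\pi_V$ be the orthogonal projection and let
$$f_V(y)=\int_{V^\perp}f(y+z)\,dz,\qquad y\in V.$$
If $f\in\mathscr F_d(\kappa)$, then $f_V\in\mathscr F_k(\kappa)$. Indeed, $f_V(y)e^{|y|^2/(2\kappa)}$ is log-concave by Prékopa (1973), and $f_V(y)e^{\kappa|y|^2/2}$ is log-convex by Hölder's inequality.

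Write $\hat f_{n,V}$ for the marginal of $\hat f_n$, and $\tilde f_{n,V}$ for the log-concave maximum likelihood estimator based on $\pi_VX_1,\dots,\pi_VX_n$. We compare
$$J(V)=\mathbb E\|\hat f_{n,V}-f_{0,V}\|_2^2\qquad\text{and}\qquad M(V)=\mathbb E\|\tilde f_{n,V}-f_{0,V}\|_2^2 .$$
Let $\bar J_k=\int J(V)\,dV$, where $dV$ is the uniform probability measure on $k$-dimensional subspaces.

Throughout, $L=\log n$, and $c,C$ denote positive constants depending only on $d$ and $\kappa$. All statements are for $n\ge n_0(d,\kappa)$. We write $a\lesssim b$ if $a\le L^Cb$, so **this notation hides logarithmic factors**. We write $a\approx b$ if $a\lesssim b\lesssim a$.

### 2.2 Main results

Define
$$\alpha(d,k)=\frac{\min(d-k+4,\,8)}{\max(d+4,\,2d)} .$$

**Theorem 2.1.** *Let $f_0\in\mathscr F_d(\kappa)$ and $1\le k\le d$.*

(a) *We have $\bar J_k\lesssim n^{-\alpha(d,k)}$.*

(b) *If $d\le3$, then $\bar J_k\approx n^{-\alpha(d,k)}$.*

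(c) *If $d\ge5$, then $J(V)\gtrsim n^{-4/d}$ for every $k$-dimensional $V$. In particular, $\bar J_k\approx n^{-4/d}$ if $d-k\ge4$.*

(d) *Every family of estimators $(\check f_V)$ satisfies*
$$\sup_{f\in\mathscr F_d(\kappa)}\int\mathbb E_f\|\check f_V-f_V\|_2^2\,dV\ge c\,n^{-(d-k+4)/(d+4)} .$$
*Thus, if $d\le4$, the marginals of $\hat f_n$ are minimax optimal up to logarithmic factors for every $k$.*

**Corollary 2.2.** *Let $f_0\in\mathscr F_d(\kappa)$, $1\le k\le3$ and $j=d-k\ge1$. Then $M(V)\approx n^{-4/(k+4)}$ for every $k$-dimensional $V$. Moreover, there exists $\epsilon=\epsilon(d)>0$ such that:*

(i) *if $j\le3$, then $\bar J_k\le n^{-2\epsilon}\inf_VM(V)$, and $J(V)\le n^{-\epsilon}M(V)$ outside a set of subspaces of measure at most $n^{-\epsilon}$;*

(ii) *if $j=4$, then $\bar J_k\approx M(V)$ for every $V$;*

(iii) *if $j\ge5$, then $J(V)\ge n^{\epsilon}M(V)$ for every $V$.*

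*Proof.* For the first claim, apply Theorem 2.1(b) in dimension $k$ to $f_{0,V}$. If $1\le j\le3$, then $\alpha(d,k)>4/(k+4)$, because
$$(j+4)(k+4)-4(d+4)=jk>0,\qquad (j+4)(k+4)-8d=(4-j)(4-k)>0 .$$
Theorem 2.1(a) and Markov's inequality now give (i). Parts (ii) and (iii) follow from Theorem 2.1(c). □

### 2.3 Fixed subspaces

For elliptical densities, which include all nondegenerate Gaussians, the average over $V$ may be removed.

**Corollary 2.3.** *Let $X=AZ+b$, where $A$ is invertible and $Z$ has a spherically symmetric density in $\mathscr F_d(\kappa)$. Then the bounds on $\bar J_k$ in Theorem 2.1 hold for every $J(V)$ with $\dim V=k$, up to a factor depending on $A$. For $k\le3$, the three cases of Corollary 2.2 hold for every such $V$, with $J(V)$ in place of $\bar J_k$.*

*Proof.* The maximum likelihood estimator is affine equivariant. For $Z$, therefore, $J(V)$ and $M(V)$ depend only on $\dim V$. In general, $\pi_VX=B\pi_WZ+\pi_Vb$, where $W=A^TV$ and $B:W\to V$ is invertible. Passing from $Z$ to $X$ multiplies both risks by $|\det B|^{-1}$. □

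Over the whole of $\mathscr F_d(\kappa)$, averaging is necessary. Fix $V$ and consider products of a density on $V$ with a standard Gaussian density on $V^\perp$. The projected data are sufficient, so Theorem 2.1(d) in dimension $k$ shows that no estimator of this one marginal is uniformly faster than $n^{-4/(k+4)}$.

## 3 Technical preliminaries

### 3.1 Notation and a variational inequality

Write $P_0$, $P_n$ and $\hat P_n$ for the true, empirical and fitted distributions, and $Pg=\int g\,dP$. Let $\varphi_0=\log f_0$, $\hat\varphi=\log\hat f_n$ and
$$u=\hat\varphi-\varphi_0 .$$
The function $\hat\varphi$ is continuous and piecewise affine on the convex hull $C_n$ of the data, and equals $-\infty$ elsewhere. Note that $u-\kappa|x|^2/2$ is concave.

By translation, we assume that the mode of $f_0$ is the origin. Then
$$ce^{-\kappa|x|^2/2}\le f_0(x)\le Ce^{-|x|^2/(2\kappa)},\qquad|\nabla\varphi_0(x)|\le\kappa|x| .$$
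Choose $T=C\sqrt L$ so that $f_0\le n^{-5}$ outside $B(0,T)$ and $\int_{|x|>T}|x|^2f_0\le n^{-5}$. On $B(0,T+2)$ we have $|\varphi_0|\le CL$ and $|\nabla\varphi_0|\le C\sqrt L$. Hence
$$\tfrac12\le f_0(x)/f_0(y)\le2\qquad\text{if }|y|\le T+1\text{ and }|x-y|\le4d/L. \tag{3.1}$$

Set
$$m=\max(d+4,2d),\qquad h=n^{-1/m},\qquad h_t=(nt)^{-1/m}.$$
We think of $h_t$ as the bandwidth of $\hat f_n$ where $f_0=t$. Since $m\ge5$,
$$nt\ge n^{1/5}\quad\text{and}\quad h_t\le n^{-1/(5m)}\qquad\text{whenever }t\ge h^4. \tag{3.2}$$

The estimator minimizes $-P_n\log f+\int f$ over all log-concave functions (Cule, 2009, Section 2.4.1). Differentiating in the direction of a function $g$ that is bounded on $C_n$ gives the well-known inequality
$$(P_n-\hat P_n)g\le0\qquad\text{if }\hat\varphi+\epsilon g\text{ is concave on }C_n\text{ for some }\epsilon>0; \tag{3.3}$$
see Dümbgen, Samworth and Schuhmacher (2011, Remark 2.3).

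Taking $g=-u$ shows that $P_nu\ge\hat P_nu\ge0$, the middle term being a Kullback–Leibler divergence. If $\|\nabla^2g\|\le1/\kappa$, then $\hat\varphi-u\pm g$ is concave. Therefore, for every $C^2$ function $g$,
$$|(P_n-\hat P_n)g|\le\kappa\,\sup_x\|\nabla^2g(x)\|\;P_nu. \tag{3.4}$$

### 3.2 A uniform law of large numbers

We call a function $v$ on a cube of side $r$ *$b$-regular* if $|v|\le b$, $v$ is $(b/r)$-Lipschitz, and $v-b|x|^2/r^2$ is concave. Dyadic cubes are taken to be half-open.

**Lemma 3.1.** *We have $\mathbb E\|\hat f_n\|_\infty^4\le C$. Moreover, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which:*

(a) *$C_n\subseteq B(0,T)$ and $\hat f_n\le C$;*

(b) *$P_n(Q)\lesssim P_0(Q)+1/n$ for every dyadic cube $Q$ with side in $[1/n,1]$;*

(c) *if $t\ge h^4$, $Q$ is a dyadic cube with side in $[h_t,1]$ on which $f_0\ge t/2$, and $v$ is $b$-regular on $Q$, then*
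$$|(P_n-P_0)(v\mathbb 1_Q)|\lesssim b\,h_t^2\,P_0(Q).$$

*Proof.* Let $S=\|\hat f_n\|_\infty$. Every log-concave density satisfies $\int f\log f\ge\log\|f\|_\infty-d$ (Bobkov and Madiman, 2011). Applying (3.3) to $\pm\hat\varphi$ gives $P_n\hat\varphi=\hat P_n\hat\varphi\ge\log S-d$. By Markov's inequality, at least half of the observations lie in the convex set $\{\hat f_n\ge Se^{-2d}\}$, whose volume is at most $e^{2d}/S$.

The volume of the simplex spanned by $d+1$ observations is $1/d!$ times the product of $d$ successive heights. The univariate marginals of $f_0$ are bounded, so each height is below $\epsilon$ with probability at most $C\epsilon$. The volume is therefore at most $e^{2d}/s$ with probability at most $Cs^{-1/d}$. Splitting each possible half of the sample into disjoint $(d+1)$-tuples, we obtain
$$\mathbb P(S>s)\le2^n(Cs^{-1/d})^{\lfloor n/(2d+2)\rfloor}.$$
This proves the moment bound and, with our choice of $T$, shows that (a) fails with probability at most $2n^{-4}$.

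At most $n^{d+1}$ dyadic cubes with side in $[1/n,1]$ meet $B(0,T)$. Fix one, and set $N=nP_n(Q)$ and $\mu=nP_0(Q)$. By Bernstein's inequality,
$$|N-\mu|\le C(\sqrt{\mu L}+L)$$
except with probability $n^{-d-4}$. This gives (b).

Bounded Lipschitz concave functions on the unit cube have $\epsilon$-entropy at most $C\epsilon^{-d/2}$ in the supremum norm (van der Vaart and Wellner, 1996, Corollary 2.7.10). After rescaling, the same holds for the 1-regular functions on $Q$. Let $\gamma=\min(1/2,2/d)$.

Given $N\ge1$, the observations in $Q$ are independent with law $P_0(\cdot\mid Q)$. By Dudley's entropy bound, truncated at $N^{-2/d}$, the largest deviation of their average over the 1-regular functions has mean at most $CN^{-\gamma}\log(eN)$. By the bounded differences inequality, it exceeds its mean by at most $C\sqrt{L/N}$, except with probability $n^{-d-4}$. If $\mu\ge1$, it follows that
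$$n|(P_n-P_0)(v\mathbb 1_Q)|\lesssim N^{1-\gamma}+|N-\mu|\lesssim\mu^{1-\gamma}$$
for all 1-regular $v$.

For the cubes in (c), $\mu\ge nth_t^d/2=h_t^{d-m}/2\ge1$. Since $\gamma(m-d)=2$, we have $\mu^{-\gamma}\le Ch_t^2$. A union bound completes the proof. □

### 3.3 From average error to uniform error

**Lemma 3.2.** *There exists $c_0>0$ with the following property. If the average $\beta$ of $\min(|u|,1)$ over $B(x,4r)$ is at most $c_0$, then on $B(x,r)$ we have $|u|\le C(\beta+r^2)$, and $u$ is $C(\beta+r^2)/r$-Lipschitz.*

*Proof.* Let $A=4^{d+1}$ and $c_0=1/(2A)$. The set $G=\{|u|\le A\beta\}$ contains all but a fraction $1/A$ of $B(x,4r)$. For each $y\in B(x,2r)$, we can therefore find $z$ with $|z|\le r$ such that $y-z$, $y+z$ and $y+2z$ all lie in $G$. The concave function $v=u-\kappa|\cdot-x|^2/2$ satisfies
$$\tfrac12\{v(y-z)+v(y+z)\}\le v(y)\le2v(y+z)-v(y+2z).$$
Thus $|v|\le C(\beta+r^2)$ on $B(x,2r)$. A concave function bounded in absolute value by $b$ on this ball is $(2b/r)$-Lipschitz on $B(x,r)$. □

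In particular,
$$|u|\le a\le c_0\text{ on }B(x,4\sqrt a)\quad\Longrightarrow\quad u\text{ is }C\sqrt a\text{-Lipschitz on }B(x,\sqrt a). \tag{3.5}$$

### 3.4 A global rate

**Lemma 3.3.** *On $\mathcal E$ we have $P_nu\lesssim h^4$. Further, there is a deterministic $\tau$ with $h^4\le\tau\lesssim h^4$ such that, on $\mathcal E$, $|u|\le L^{-5}$ wherever $f_0\ge\tau$.*

*Proof.* Let $w=\max(u,-2)$ and $\Delta=\int\min(u^2,1)f_0$. On $\mathcal E$, $|w|\le CL$. Since $e^u-1-w\ge c\min(u^2,1)$ and $\int(e^u-1)f_0=0$,
$$P_nu+c\Delta\le(P_n-P_0)w. \tag{3.6}$$

Set $\theta=L^{3d+12}\max(\Delta,h^4)$. If $f_0(x)\ge\theta$, then (3.1) and Cauchy–Schwarz show that the average of $\min(|u|,1)$ over $B(x,4L^{-3})$ is at most $CL^{-6}$. By Lemma 3.2,
$$|u|\le L^{-5}\quad\text{on }\{f_0\ge\theta\}. \tag{3.7}$$

Partition $\mathbb R^d$ into dyadic cubes $Q$ of side $r_0\in(1/(2L),1/L]$, and let $t$ be the value of $f_0$ at the centre of $Q$. If $t\ge h^4$, subdivide $Q$ into dyadic cubes $q$ of side $r\in[h_t,2h_t)$. We bound three contributions to the right-hand side of (3.6).

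*Cubes with $t<h^4$.* At most $L^C$ of these meet $B(0,T)$. By (3.1) and Lemma 3.1(a) and (b), their union has mass $\lesssim h^4$ under both $P_0$ and $P_n$. They contribute $\lesssim h^4$.

*Cubes with $t\ge2\theta$.* On the concentric cube $Q^*$ of side $3r_0$, (3.7) holds, so $w=u$. Let $\beta_q$ be the average of $|u|$ over the ball of radius $4\sqrt d\,r$ centred at the centre of $q$. By Lemma 3.2, $u$ is $C(\beta_q+h_t^2)$-regular on $q$. These balls lie in $Q^*$ and have bounded overlap, so Lemma 3.1(c) gives
$$|(P_n-P_0)(w\mathbb 1_Q)|\lesssim\int_{Q^*}(h_t^2|u|+h_t^4)f_0 .$$
On $Q^*$ we have $h_t\le Chf_0^{-1/m}$, and $\int f_0^{1-4/m}\le C$. Summing over $Q$ and using Cauchy–Schwarz, we find that these cubes contribute $\lesssim h^2\Delta^{1/2}+h^4$.

*Cubes with $h^4\le t<2\theta$.* Applying Lemma 3.1(c) to constants gives
$$|(P_n-P_0)(w\mathbb 1_q)|\lesssim(h_t^2+\operatorname{osc}_qw)P_0(q),$$
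where $\operatorname{osc}_q$ denotes the oscillation on $q$. Let $\bar\varphi=\max(\hat\varphi,-CL)$, with $C$ so large that $w=\max(\bar\varphi,\varphi_0-2)-\varphi_0$ on $B(0,T+1)$. Then $\operatorname{osc}_qw\le\operatorname{osc}_q\bar\varphi+C\sqrt L\,r$.

The boundary of each convex set $\{\hat\varphi\ge s\}$ meets at most $C(r_0/r)^{d-1}$ of the cubes $q$ in $Q$. Integrating over $s\in[-CL,C]$ gives
$$\sum_q\operatorname{osc}_q\bar\varphi\le CL(r_0/r)^{d-1}.$$
There are $(r_0/r)^d$ cubes $q$, of comparable $P_0$-mass, so $Q$ contributes $\lesssim h_tP_0(Q)$. The cubes $Q$ of this type lie in $B(0,T+1)\cap\{f_0\le4\theta\}$. By (3.2), they contribute $\lesssim n^{-1/(5m)}\theta$ in total.

Substituting in (3.6),
$$P_nu+c\Delta\lesssim h^4+h^2\Delta^{1/2}+n^{-1/(5m)}\Delta .$$
Since $P_nu\ge0$, we obtain $\Delta\lesssim h^4$ and then $P_nu\lesssim h^4$. Hence $\theta\le\tau:=L^Ch^4$ for a suitable $C$, and (3.7) gives the second claim. □

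## 4 Local behaviour of the estimator

### 4.1 Localizing the variational inequality

Inequality (3.4) was obtained by moving $\hat\varphi$ towards $\varphi_0$, which creates enough curvature to absorb a smooth perturbation. We now do this in a small region only. Set $p=\lceil5L\rceil$.

**Lemma 4.1.** *There is a constant $C_1\ge1$ such that the following holds on $\mathcal E$. Suppose that*
$$t=f_0(x_0)\ge h^4,\qquad a\ge h_t^2,\qquad C_1\sqrt a\le s\le1/(pL),$$
*and that $|u|\le a$ on $B(x_0,2ps)$. Then every $C^2$ function $g$ supported in $B(x_0,s)$ with $\|\nabla^2g\|\le1/(4\kappa)$ satisfies*
$$|(P_n-\hat P_n)g|+t\int_{B(x_0,s)}u^2\lesssim t\,s^d\,a\,h_t^2 .$$

*Proof.* Define
$$z=\Bigl(1-\frac{|x-x_0|^2}{p^2s^2}\Bigr)_+,\qquad\chi=z^p,\qquad H=\chi+e^{-p}.$$
Then $H\le2$, and $\chi\ge1/2$ on $B(x_0,s)$. By considering separately $z\ge1/e$ and $z<1/e$, we see that $z^{p-2}\le e^2H$. It follows that
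$$|\nabla\chi|\le CH/s,\qquad\|\nabla^2\chi\|\le CH/s^2 .$$
By (3.5), $|\nabla u|\le C\sqrt a$ almost everywhere on the support of $\chi$. If $C_1$ is large enough, the matrix
$$E=\nabla\chi\,\nabla u^T+\nabla u\,\nabla\chi^T+u\nabla^2\chi$$
therefore satisfies $\|E\|\le H/(2\kappa)$. We also have $\|\nabla^2g\|\le H/(2\kappa)$.

Consider $\psi=\hat\varphi+\frac12(\pm g-Hu)$. In the sense of distributions on the interior of $C_n$,
$$\nabla^2\psi=(1-H/2)\nabla^2\hat\varphi+\tfrac12\bigl(H\nabla^2\varphi_0-E\pm\nabla^2g\bigr)\preceq0 .$$
Since $\psi$ is continuous on $C_n$, it is concave there. By (3.3), $|(P_n-\hat P_n)g|\le(P_n-\hat P_n)(Hu)$. Using $\hat P_nu\ge0$, we deduce that
$$|(P_n-\hat P_n)g|+\int\chi u(e^u-1)f_0\le(P_n-P_0)(\chi u)+e^{-p}P_nu. \tag{4.1}$$
By (3.1), the integral on the left is at least $ct\int_{B(x_0,s)}u^2$.

The function $\chi u$, extended by zero, is bounded by $a$ and is $C\sqrt a$-Lipschitz. Its Hessian is $\chi\nabla^2u+E\preceq CI$. It is therefore $Ca$-regular on every dyadic cube with side in $[\sqrt a,2\sqrt a)$. The cubes meeting its support have total $P_0$-mass at most $Ct(ps)^d$, so Lemma 3.1(c) gives
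$$|(P_n-P_0)(\chi u)|\lesssim ts^dah_t^2 .$$
The last term in (4.1) is at most $n^{-5}$, whereas $ts^dah_t^2\ge th_t^{d+4}\ge1/n$. □

### 4.2 Comparison with kernel density estimation

Fix a $C^2$ probability density $K$ with compact support in the open unit ball, and write $K_r=r^{-d}K(\cdot/r)$. Part (b) of the next result compares the smoothed maximum likelihood estimator with the kernel estimator $K_r\star P_n$.

**Proposition 4.2.** *On $\mathcal E$:*

(a) *$\|\hat f_n-f_0\|_2\lesssim h^2$;*

(b) *$\|K_r\star(\hat P_n-P_n)\|_2\lesssim h^4/r^2$, uniformly for $h\le r\le1$.*

*Proof.* We first show that there is a constant $B\ge0$ with the following halving property. If $t=f_0(x)\ge h^4$, $L^Bh_t^2\le a\le L^{-5}$, and $|u|\le a$ on $B(x,2C_1p\sqrt a)$, then $|u(x)|\le a/2$.

If not, (3.5) gives $|u|\ge a/4$ on $B(x,c\sqrt a)$. Lemma 4.1, with $g=0$ and $s=C_1\sqrt a$, then yields $a^{2+d/2}\lesssim a^{1+d/2}h_t^2$. The implicit power of $L$ does not depend on $B$, so this is a contradiction for large $B$.

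Now fix $x_0$ with $t=f_0(x_0)\ge2\tau$. By Lemma 3.3 and (3.1), $|u|\le a_0=L^{-5}$ on $B(x_0,1/L)$. Apply the halving property successively with $a_i=2^{-i}a_0$, for as long as $a_i\ge2L^Bh_t^2$. Step $i$ reduces the radius of the ball by $2C_1p\sqrt{a_i}$, and these reductions sum to at most $CL^{-3/2}$. Hence
$$|u|\le2L^Bh_t^2\quad\text{on }B(x_0,1/(2L)). \tag{4.2}$$

It follows that $|\hat f_n-f_0|\lesssim h^2f_0^{1-2/m}\le Ch^2$ on $\{f_0\ge2\tau\}$. If $f_0(x)<2\tau$, the segment from $0$ to $x$ contains a point $y$ with $f_0(y)=2\tau$. Since $\hat f_n(y)\le4\tau<\hat f_n(0)$, log-concavity gives $\hat f_n(x)\le4\tau$. Thus
$$\hat f_n\le2\max(f_0,2\tau)\quad\text{everywhere}, \tag{4.3}$$
and $\|\hat f_n-f_0\|_\infty\lesssim h^2$. As $\hat f_n$ vanishes outside $B(0,T)$, where $f_0$ is negligible, this proves (a).

The function in (b) is supported in $B(0,T+1)$, so it suffices to bound it pointwise. Fix $x_0$ in this ball, and let $t=f_0(x_0)$ and $g=K_r(x_0-\cdot)$. Then $\|\nabla^2g\|\le Cr^{-d-2}$.

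*Case 1: $r\ge L^{-4}$.* By (3.4) and Lemma 3.3, $|(P_n-\hat P_n)g|\lesssim h^4$.

*Case 2: $r<L^{-4}$ and $t\ge2\tau$.* Take $a=2L^Bh_t^2$ and $s=\max(r,C_1\sqrt a)$. By (3.2) and (4.2), Lemma 4.1 applies to $cr^{d+2}g$. Since $r\ge h$ and $t\le C$, we have $s\lesssim rt^{-1/m}$. Therefore
$$|(P_n-\hat P_n)g|\lesssim r^{-d-2}ts^dh_t^4\lesssim r^{-2}h^4t^{1-(d+4)/m}\le Cr^{-2}h^4 .$$

*Case 3: $r<L^{-4}$ and $t<2\tau$.* By (3.1) and (4.3), $\hat P_ng\le8\tau$. Covering $B(x_0,r)$ by a bounded number of dyadic cubes with side in $[r,2r)$ and using Lemma 3.1(b), we find that $P_ng\lesssim\tau+1/(nr^d)$. Both terms are $\lesssim h^4$, because $nh^d\ge h^{-4}$. □

## 5 Rates of convergence

### 5.1 The upper bound

Let $\mathcal F$ denote the Fourier transform. For a bounded integrable $g$ and $\xi\in V$, we have $\mathcal Fg_V(\xi)=\mathcal Fg(\xi)$. Plancherel's theorem on $V$, followed by polar coordinates, gives
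$$\int\|g_V\|_2^2\,dV=c_{d,k}\int_{\mathbb R^d}|\mathcal Fg(\xi)|^2|\xi|^{k-d}\,d\xi. \tag{5.1}$$
For a finite signed measure $\mu$, write
$$\|\mu\|_{(R)}^2=\int_{|\xi|\le R}|\mathcal F\mu(\xi)|^2|\xi|^{k-d}\,d\xi .$$
We decompose $\hat P_n-P_0=\nu+\eta$, where $\nu=P_n-P_0$ and $\eta=\hat P_n-P_n$.

We have $\mathbb E|\mathcal F\nu|^2=(1-|\mathcal Ff_0|^2)/n$, and the quantity (5.1) is at most $C$ for $g=f_0$. Hence
$$cR^k/n\le\mathbb E\|\nu\|_{(R)}^2\le CR^k/n\qquad\text{for }R\ge C. \tag{5.2}$$

We next bound $\eta$ on $\mathcal E$. Applying (3.4) to sines and cosines gives $|\mathcal F\eta(\xi)|\lesssim h^4$ for $|\xi|\le1$. On the shell $1/(2r)<|\xi|\le1/r$ we have $|\mathcal FK_r|\ge\cos1$. For $h\le r\le1$, Proposition 4.2(b) shows that this shell contributes at most
$$Cr^{d-k}\|K_r\star\eta\|_2^2\lesssim h^8r^{d-k-4}.$$
Summing over at most $CL$ shells,
$$\|\eta\|_{(R)}^2\lesssim h^8\max(1,R^{4+k-d})\qquad\text{on }\mathcal E,\text{ for }1\le R\le1/h. \tag{5.3}$$

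*Proof of Theorem 2.1(a).* Apply (5.1) to $g=\hat f_n-f_0$. On $\mathcal E$, Proposition 4.2(a) shows that the frequencies $|\xi|>1/h$ contribute at most $Ch^{d-k}\|g\|_2^2\lesssim h^{d-k+4}$. For the other frequencies we use (5.2) and (5.3) with $R=1/h$. Since $1/n\le h^{d+4}$,
$$\mathbb E\Bigl[\mathbb 1_{\mathcal E}\int\|g_V\|_2^2\,dV\Bigr]\lesssim h^{d-k+4}+h^8\le2n^{-\alpha(d,k)} .$$

Off $\mathcal E$, we use
$$\|\hat f_{n,V}\|_2^2\le\|\hat f_{n,V}\|_\infty\le\|\hat f_n\|_\infty\bigl(2\max_i|X_i|\bigr)^{d-k}.$$
By Lemma 3.1 and the Gaussian tail of $f_0$, the right-hand side has second moment $\lesssim1$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $\lesssim\mathbb P(\mathcal E^c)^{1/2}\le1/n$. □

### 5.2 The lower bound in low dimensions

*Proof of Theorem 2.1(b).* Here $1/n=h^{d+4}$. Let $R=L^{-A}/h$, where $A$ is a constant. On $\mathcal E$, (5.3) gives
$$\|\eta\|_{(R)}^2\le L^C(Rh)^{4-d}R^k/n\le L^{C-A}R^k/n,$$
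with $C$ independent of $A$. Off $\mathcal E$, we have $\|\eta\|_{(R)}^2\le CR^k$, since $|\mathcal F\eta|\le2$. For large $A$, therefore, $\mathbb E\|\eta\|_{(R)}^2\le CR^k/(nL)$. By (5.1) and (5.2),
$$\bar J_k\ge c\,\mathbb E\bigl[\tfrac12\|\nu\|_{(R)}^2-\|\eta\|_{(R)}^2\bigr]\ge cR^k/n\gtrsim h^{d-k+4}.$$
Part (a) gives the reverse inequality. □

### 5.3 The lower bound in high dimensions

*Proof of Theorem 2.1(c).* Here $h^4=n^{-2/d}$. Fix $V$ and $\epsilon\in(0,1)$, and let $q(x)=|\pi_Vx|^2+\epsilon|\pi_{V^\perp}x|^2$. For $x\in C_n$, define
$$\Lambda(x)=\min\Bigl\{\sum_i\lambda_iq(X_i):\lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iX_i=x\Bigr\}.$$
This function is convex, and $\Lambda(X_i)\le q(X_i)$. For admissible weights,
$$\sum_i\lambda_iq(X_i)=q(x)+\sum_i\lambda_iq(x-X_i),$$
so $\Lambda\ge q+\delta$, where $\delta(x)=\min_iq(x-X_i)$. Applying (3.3) to $-\Lambda$ gives
$$(P_n-\hat P_n)q\ge\hat P_n\delta .$$

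On $\mathcal E$ the density $\hat f_n$ is bounded by $C$, so $\hat P_n(\delta\le s)\le Cns^{d/2}\epsilon^{-(d-k)/2}$. This is at most $1/2$ when $s=c\epsilon^{1-k/d}h^4$. Hence
$$(P_n-\hat P_n)q\ge c\epsilon^{1-k/d}h^4 .$$
By (3.4) and Lemma 3.3, $(P_n-\hat P_n)|\pi_{V^\perp}x|^2\le L^Ah^4$ for some constant $A>0$. Choosing $\epsilon=L^{-d(A+1)/k}$, we conclude that
$$(P_n-\hat P_n)|\pi_Vx|^2\ge\epsilon L^Ah^4(cL-1)\gtrsim n^{-2/d}\qquad\text{on }\mathcal E .$$

By Chebyshev's inequality, $\bigl|(P_n-P_0)|\pi_Vx|^2\bigr|\le Cn^{-1/2}$ with probability at least $3/4$. Since $d\ge5$, this is polynomially smaller than $n^{-2/d}$. With probability at least $1/2$, therefore, $\mathcal E$ occurs and
$$n^{-2/d}\lesssim\Bigl|\int_V|y|^2(\hat f_{n,V}-f_{0,V})\,dy\Bigr|\le CT^{2+k/2}\|\hat f_{n,V}-f_{0,V}\|_2+n^{-5}.$$
Squaring and taking expectations gives $J(V)\gtrsim n^{-4/d}$. If $d-k\ge4$, then $\alpha(d,k)=4/d$, so part (a) gives the last claim. □

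### 5.4 The minimax lower bound

*Proof of Theorem 2.1(d).* Let $\epsilon=n^{-1/(d+4)}$, and let $\zeta\ne0$ be a smooth function with compact support in $(0,1)^d$ and integral zero. Choose $N\ge c\epsilon^{-d}$ disjoint cubes $x_i+(0,\epsilon)^d$ in $[0,1]^d$. With $\phi$ the standard Gaussian density, set
$$f_\omega=\phi+c_1\epsilon^2\sum_{i=1}^N\omega_i\,\zeta\Bigl(\frac{\cdot-x_i}{\epsilon}\Bigr),\qquad\omega\in\{0,1\}^N .$$
The perturbation has $C^2$ norm at most $Cc_1$. Since $\kappa>1$, every $f_\omega$ lies in $\mathscr F_d(\kappa)$ if $c_1$ is small. When $\omega$ and $\omega'$ differ in one coordinate, the chi-squared divergence between $f_\omega$ and $f_{\omega'}$ is at most $Cc_1^2/n$.

For general $\omega$ and $\omega'$, let $g=f_\omega-f_{\omega'}$. The bumps have disjoint supports, so $\|\nabla g\|_2\le C\|g\|_2/\epsilon$. At least half of the integral of $|\mathcal Fg|^2$ therefore comes from $|\xi|\le C/\epsilon$. By (5.1),
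$$\int\|g_V\|_2^2\,dV\ge c\epsilon^{d-k}\|g\|_2^2\ge c\epsilon^{2d-k+4}\sum_i|\omega_i-\omega_i'| .$$
Given $(\check f_V)$, estimate $\omega$ by the vertex whose family of marginals is nearest to it. The triangle inequality and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) show that the maximum risk is at least $cN\epsilon^{2d-k+4}\ge c\epsilon^{d-k+4}$. □

## 6 Conclusion

We have compared two automatic estimators of a marginal density. For $f_0\in\mathscr F_d(\kappa)$ and marginals of dimension at most three, the joint fit wins on average over subspaces when at most three coordinates are integrated out. It loses on every subspace when five or more are. For elliptical densities the whole comparison holds on every subspace. The results are asymptotic, and the gains in the exponent are small, so we make no claim about moderate sample sizes.

Some questions remain open. We have not determined the logarithmic factors. For $d=4$, our matching lower bound holds in the worst case rather than at each density. For $d\ge5$ and $d-k\le3$, we prove no matching lower bound. Finally, it would be interesting to know whether additional smoothness gives the same improvement on a prescribed subspace for non-elliptical densities.

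## References

F. Balabdaoui, K. Rufibach and J. A. Wellner. Limit distribution theory for maximum likelihood estimation of a log-concave density. *Annals of Statistics*, 37:1299–1331, 2009.

P. J. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31:1033–1053, 2003.

S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57:4940–4954, 2011.

Y. Chen and R. J. Samworth. Smoothed log-concave maximum likelihood estimation with applications. *Statistica Sinica*, 23:1373–1398, 2013.

Z. Cheng and Z. Zhang. On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956, 2026.

M. Cule. *Maximum likelihood estimation of a multivariate log-concave density*. PhD thesis, University of Cambridge, 2009.

M. Cule, R. Samworth and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society Series B*, 72:545–607, 2010.

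L. Dümbgen and K. Rufibach. Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli*, 15:40–68, 2009.

L. Dümbgen, R. Samworth and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, 39:702–730, 2011.

O. Y. Feng, A. Guntuboyina, A. K. H. Kim and R. J. Samworth. Adaptation in multivariate log-concave density estimation. *Annals of Statistics*, 49:129–153, 2021.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44:2756–2779, 2016.

G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

G. Kur, F. Gao, A. Guntuboyina and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Annals of Statistics*, 52, 2024.

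O. Linton and J. P. Nielsen. A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika*, 82:93–100, 1995.

F. Natterer. *The mathematics of computerized tomography*. Teubner, Stuttgart, 1986.

R. Nickl. Donsker-type theorems for nonparametric maximum likelihood estimators. *Probability Theory and Related Fields*, 138:411–449, 2007.

G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50:747–780, 2012.

J. Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

A. B. Tsybakov. *Introduction to nonparametric estimation*. Springer, New York, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak convergence and empirical processes*. Springer, New York, 1996.
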